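# Optimal Information Loss in Multidimensional Finite-State Decompressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In one dimension, a finite-state decompressor never needs to lose information. This paper determines how much it may need to lose in each dimension $d\ge 2$. Here a decompressor is a shift of finite type with a symbol-by-symbol output map, and it must output exactly a given sofic shift. Its *bandwidth* is the range of its rules times the logarithm of its number of states.

Removing bad pairs reduces the worst-case loss to $O(1/m)$ bits per site at bandwidth $m$. We prove that this is optimal: for an explicit sofic shift, every decompressor of bandwidth $m$ loses $\Omega(1/m)$ bits per site. For a second explicit shift, the least amount by which the entropy of a decompressor of bandwidth $m$ exceeds the entropy of the shift is $\Theta(1/(m\log m))$. Thus the equal-entropy covers sought by Weiss can fail to exist by the largest possible margin, up to one logarithmic factor.

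## 1 Introduction

Does a decompressor gain anything by being allowed to produce the same output from different inputs? Doty and Moser [7] asked this about finite-state transducers and concluded that it does not. On every infinite sequence, lossy and information lossless decompressors achieve the same optimal ratio (see also Sheinwald, Lempel, and Ziv [14]). Their approach is to remove *bad pairs*, which are distinct paths with the same endpoints and the same output. Symbolic dynamics has a counterpart for machines that write one symbol per step: every one-dimensional sofic shift has a presentation with no bad pairs [12].

Bad pairs make equally good sense for machines that write $d$-dimensional pictures. This paper studies how far the loss of such a machine can be reduced, and at what cost in size.

A *decompressor* $T$ assigns a state from a finite set $Q$ to each site of $\mathbb Z^d$, subject to local rules of range $r$, and each state determines an output symbol. The legal assignments, or *runs*, play the role of inputs. They form a shift of finite type, and their outputs form a sofic shift $X$. We measure $T$ by its *bandwidth* $r\log|Q|$, which bounds the number of bits it can pass across a hyperplane per unit of area.

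There are two natural measures of the information that $T$ discards. The *loss* of $T$ is the number of bits per site needed, in the worst case, to recover a run from its output. The *excess* of $T$ is the entropy of its runs minus the entropy of $X$. This is the number of input bits per site that $T$ wastes in comparison with an unrestricted decompressor for $X$. The excess is at most the loss, and both vanish when there are no bad pairs. Write $\mathrm{loss}_m(X)$ and $\mathrm{exc}_m(X)$ for their least values over all decompressors of bandwidth at most $m$ whose set of outputs is exactly $X$.

Weiss asked whether every multidimensional sofic shift has a decompressor of excess zero (see [4, 6], and [5] for a recent discussion). Desai [6] proved that the excess can be made arbitrarily small, and Bland, McGoff, and Pavlov [3] extended her theorem to amenable groups. In quantitative form (Lemma 3.1), removing the bad pairs that fit in a large window gives

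$$\mathrm{exc}_m(X)\le \mathrm{loss}_m(X)=O(1/m)\tag{1.1}$$

for every sofic shift $X$. This procedure only prunes the given machine, whereas a new machine could work in an unrelated way. Two questions arise.

1. Can a better design always make the loss decrease faster than in (1.1)?
2. If not, can the loss at least be confined to rare outputs, so that the excess decreases much faster?

For every $d\ge2$, the answer to both is no. We exhibit sofic shifts $X_{\rm lin}$ and $X_{\rm match}$ over twelve symbols such that

$$\mathrm{loss}_m(X_{\rm lin})=\Theta\Big(\frac1m\Big)\qquad\text{and}\qquad \mathrm{exc}_m(X_{\rm match})=\Theta\Big(\frac1{m\log m}\Big).$$

These are Theorems 3.7 and 3.11. The first shows that removing bad pairs is optimal up to a constant factor. The second determines the slowest possible convergence in Desai's theorem to within a factor $\log m$, and it implies a negative answer to Weiss's question. It also shows that the least number of states of a range-1 decompressor for $X_{\rm match}$ with excess at most $\epsilon$ is $2^{\Theta(1/(\epsilon\log(1/\epsilon)))}$. We leave open whether some shift has excess $\Omega(1/m)$.

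Both shifts consist of pictures divided into cells, where each cell must contain a short witness to some property. A lossy decompressor simply guesses a witness. Any other decompressor must still produce the cells that have only one witness. If the cells are somewhat wider than its bandwidth, it cannot tell these from cells with several witnesses, and so it produces the latter several times. The main work is to show that this overcounting multiplies across cells, even though the decompressor may treat many cells jointly.

The closest earlier lower bounds that we cite are qualitative. Anselmo, Giammarresi, Madonia, and Restivo [1] showed that some recognizable languages of finite pictures have no unambiguous tiling system. Törmä [17] showed that a countable sofic shift need not have a countable cover of finite type. Neither result bounds a rate of loss.

Our tools come from communication complexity, whose connection with sofic shifts is well known [1, 10]. The Fourier analysis of matrix rank follows Sun and Wang [16] and Sherstov and Storozhenko [15]. The decomposition of a rectangle into dense pieces comes from lifting theorems [8, 9]. Comparing inputs by their number of witnesses goes back to Razborov [13], and Klauck [11] used such comparisons to prove a direct product theorem.

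## 2 Preliminaries

### 2.1 Notation

Fix $d\ge2$. Logarithms are base 2, and $\Lambda_N=\{0,\dots,N-1\}^d$. A *picture* over a finite alphabet $\Sigma$ is an element of $\Sigma^{\mathbb Z^d}$, and a *pattern* is a labeling of a finite set of sites. For a nonempty, closed, translation-invariant set $X$ of pictures, $\mathcal L_N(X)$ is the set of restrictions of its members to $\Lambda_N$. The *entropy* of $X$ is

$$h(X)=\lim_{N\to\infty}N^{-d}\log|\mathcal L_N(X)|.$$

A *rectangle* is a set of the form $A\times B$. A *rectangle cover* of a set $E$ of pairs is a finite list of rectangles, possibly with repetitions, whose union is exactly $E$. The *multiplicity* of a pair is the number of entries of the list that contain it.

Asymptotic constants may depend on $d$ and on the shift under discussion.

### 2.2 Finite-State Decompression of Pictures

A *decompressor* is a 4-tuple $T=(Q,r,\Phi,\nu)$, where

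- $Q$ is a finite set of at least two *states*,
- $r\ge1$ is an integer, the *range*,
- $\Phi\subseteq Q^{\Lambda_{r+1}}$ is the set of *allowed windows*,
- $\nu:Q\to\Sigma$ is the *output function*, applied site by site.

A pattern or picture over $Q$ is *valid* if every translate of $\Lambda_{r+1}$ inside its domain carries an allowed window. A *run* is a valid picture. We write $Y_T$ for the set of runs, which we assume is nonempty, and we say that $T$ is a decompressor *for* $X_T=\nu(Y_T)$. The *bandwidth* of $T$ is $w(T)=r\log|Q|$. Note that $w(T)\ge r$.

The sets $Y_T$ are the *shifts of finite type*, and the sets $X_T$ are the *sofic shifts*. Any factor map from a shift of finite type $Y$ onto $X$ gives a decompressor for $X$ with $h(Y_T)=h(Y)$, by recording the output symbol as part of the state.

Define

$$\mathrm{loss}(T)=\limsup_{N\to\infty}\;N^{-d}\log\max_{x\in\mathcal L_N(X_T)}\big|\{y\in\mathcal L_N(Y_T)\mid \nu(y)=x\}\big|$$

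and

$$\mathrm{exc}(T)=h(Y_T)-h(X_T).$$

For a sofic shift $X$ and a positive integer $m$, let $\mathrm{loss}_m(X)$ and $\mathrm{exc}_m(X)$ be the infima of these quantities over the decompressors $T$ for $X$ with $w(T)\le m$.

A *bad pair* is a pair of distinct runs that have the same output and differ at only finitely many sites. A decompressor is *information lossless* if it has no bad pair.

The *frame* of a cube consists of its outermost $r$ layers. A cube of side $N$ has at most $2drN^{d-1}$ sites in its frame. A window that is not contained in the cube can meet the cube only in its frame, which gives the following.

**Observation 2.1.** *If the contents of a cube in a run are replaced by a valid pattern with the same frame, then the result is a run.*

In an information lossless decompressor, the states in a cube are therefore determined by their output and their frame. This gives the second part of the next observation. The first part is immediate from the definitions.

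**Observation 2.2.** *For every $T$, $0\le\mathrm{exc}(T)\le\mathrm{loss}(T)$. If $T$ is information lossless, then both are $0$.*

## 3 Information Loss and Bandwidth

The following lemma is a quantitative form of Desai's theorem [6, Proposition 4.3]. Its proof discards one member of every small bad pair.

**Lemma 3.1.** *For every sofic shift $X$, $\mathrm{loss}_m(X)=O(1/m)$.*

*Proof.* Let $T=(Q,r,\Phi,\nu)$ be a decompressor for $X$, and let $R\ge r$. Order $Q$ arbitrarily, order $\mathbb Z^d$ lexicographically, and compare two patterns with the same domain at the first site where they differ. Call two valid patterns on $\Lambda_{R+1}$ equivalent if they have the same output and the same frame of thickness $r$. Let $\Phi'$ consist of the least member of each class, and let $T'=(Q,R,\Phi',\nu)$. Then $Y_{T'}\subseteq Y_T$.

Let $y\in Y_T$. Among the runs of $T$ that have output $\nu(y)$ and agree with $y$ outside $[-N,N]^d$, let $y_N$ be the least on that cube. By Observation 2.1, every translate of $\Lambda_{R+1}$ inside the cube carries a member of $\Phi'$. Any limit point of $(y_N)$ is therefore a run of $T'$ with output $\nu(y)$. Hence $X_{T'}=X$.

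Now tile all but $O(N^{d-1})$ sites of $\Lambda_N$ with cubes of side $R+1$. In a run of $T'$, each cube is determined by its output and its frame of thickness $r$. Thus $\mathrm{loss}(T')\le 2d\,w(T)/(R+1)$. For large $m$, take $R=\lfloor m/\log|Q|\rfloor$. □

### 3.1 Two Sofic Shifts

Let $\Sigma=\{0,1\}\times\{1,2,3\}\times\{0,1\}$. The three components of a symbol are its *data bit*, its *type*, and its *flag*. The types and flags of a picture form its *skeleton*.

A *plane* is obtained by fixing all coordinates except the first two. Its rows are parallel to the first axis and its columns to the second. All of our conditions apply to each plane separately.

We require types to be constant along columns and flags to be constant along rows. From left to right, the type may stay the same or advance in the cycle $1\to2\to3\to1$. Cut the plane vertically wherever type 3 is followed by type 1, and horizontally just below each flagged row. The pieces are the *cells*. Let

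$$X_{\rm lin}=\{\text{pictures in which the rows of data of each finite cell are linearly dependent over }\mathbb F_2\}.$$

Consider a finite cell of height $t$. The types of its columns spell $1^n2^\tau3^{n'}$ for some $n,\tau,n'\ge1$. Call the line between types 1 and 2 the *seam*. Let $a_0,a_1,\ldots\in\mathbb F_2^t$ be the columns of data to the left of the seam, and $b_0,b_1,\ldots$ those to the right, both numbered outward from the seam.

For $u,v\in\mathbb F_2^t$, define $u*v\in\mathbb F_2^\tau$ by

$$(u*v)_j=\sum_{\rho=0}^{t-1}u_\rho v_{\rho+j}\qquad(0\le j<\tau),$$

where $v_\rho=0$ for $\rho\ge t$. A *match* is an index $i<2^t$ such that $a_i$ and $b_i$ both exist and $a_i*b_i=0$. Let

$$X_{\rm match}=\{\text{pictures in which each finite cell has a match}\}.$$

There are at most $6^{N^{d-1}}$ skeletons on $\Lambda_N$, and a skeleton with no cuts allows arbitrary data. Both sets therefore have entropy 1.

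We build decompressors for these sets in layers. The first layer is the output. The second is a *mode*, which is constant on each cell and is either "active" or one of the four directions. A direction is forbidden at any site that has a cut immediately next to it in that direction. Thus every finite cell must be active, and every infinite cell may be inactive. All further layers are 0 in inactive cells.

A *sweep* is a layer that is computed deterministically within each active cell, proceeding in one fixed horizontal direction and one fixed vertical direction. Its value at a site is a function of the $2\times2$ window whose last site, in these directions, is that site. The function reads the earlier layers in the window and the sweep's own values at the other three sites.

A sweep can run a finite automaton along every row or column of a cell, and a sweep in the opposite direction can copy the result back. Sweeps are enforced by rules of range 1. Within any square, a sweep is determined by the earlier layers and its own values on the boundary of the square.

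**Lemma 3.2.** *$X_{\rm lin}$ is sofic.*

*Proof.* Add a mark bit that is constant along each row of an active cell. A sweep up each column computes the sum of the marked data bits and records whether any row is marked. At the top of the cell, require that the sum be 0 and that some row be marked. □

The next decompressor reduces its loss by testing $2^s$ indices at once.

**Lemma 3.3.** *For every integer $s\ge0$, there is a decompressor $T_s$ for $X_{\rm match}$ with range $1$, with $2^{O(2^s)}$ states, and with*

$$\mathrm{loss}(T_s)\le\frac1{(s+1)2^s}.$$

*Proof.* Add a mark bit that is constant along each column of an active cell. Use a sweep to forbid a second marked column in the same cell. All remaining layers are sweeps, and we describe what they compute in a finite cell.

1. Row $\rho$, counted from 0 at the bottom, holds $\min(\rho,s)$.
2. The column of index $i$ on either side of the seam holds $i \bmod 2^t$ in binary, one bit per row. It is obtained from the previous column by adding 1, with carries moving upward. Overflows are recorded, so each column also knows whether $i<2^t$.
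3. The binary index $g$ of the marked column is copied along the rows.
4. For each $j<2^s$, each column tests whether $i<2^t$, $i\equiv j\pmod{2^s}$, and $\lfloor i/2^s\rfloor=\lfloor g/2^s\rfloor$. At most one column on each side passes. Its existence and its data are copied along the rows.
5. For each $j<2^s$, let $u$ and $v$ be the data selected on the left and on the right. The word $v$ moves down one row at each step through the columns of type 2, and each of these columns computes one coordinate of $u*v$. A last sweep tests whether both columns exist and $u*v=0$.

At the right edge of the cell, require that there be a marked column, that it lie left of the seam, that its index be a multiple of $2^s$ less than $2^t$, and that step 5 succeed for some $j$. These requirements can be met exactly when the cell has a match. So $T_s$ is a decompressor for $X_{\rm match}$. Its states hold $O(\log(s+2))$ shared bits and $O(1)$ bits for each $j$.

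To bound the loss, fix the output on an $N\times N$ square in one plane, and fix the states on its boundary in one of $2^{O(N)}$ ways. Here $s$ is fixed. This determines all modes, and it determines the marks in the cells that meet the top or bottom row of the square. At most $2N$ other cells meet the boundary, each with at most $N+1$ possible markings inside the square.

Each remaining cell is finite and has at most $\lceil\min(n,2^t)/2^s\rceil$ possible markings. This number is 1 unless $n>2^s$ and $t\ge s+1$. In that case its logarithm is at most

$$\frac n{2^s}\le\frac{\text{area of the cell}}{(s+1)2^s}.$$

The marks then determine all sweeps. Multiplying over cells and planes gives the bound. □

We turn to lower bounds. Call a skeleton *$(\ell,t)$-regular* if it is the same in all planes, all its cells have width $2\ell$, height $t$, and the same types, and the origin is the lower left corner of a cell.

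Fix such a skeleton, and let $X$ be either of our shifts. Let $F$ be the set of pairs (data in the left half, data in the right half) that $X$ allows in one cell. We view $F^M$ as a set of pairs by grouping the $M$ left halves together and the $M$ right halves together.

**Lemma 3.4.** *Let $T$ be a decompressor for $X$ with $w(T)\le m\le\ell$. Let $N\ge2d\ell$ be a multiple of $2\ell t$, and let $M=N^d/(2\ell t)$ be the number of cells in $\Lambda_N$. Then $F^M$ has a rectangle cover with at most $2^{4mtM}$ entries and the following property. If a pair has multiplicity $k$, then the pattern with that data and the fixed skeleton is the output of at least $k$ members of $\mathcal L_N(Y_T)$.*

*Proof.* Consider only the runs whose output has the fixed skeleton on all of $\mathbb Z^d$. Their data on $\Lambda_N$ range over exactly $F^M$.

Divide $\Lambda_N$ along the first axis into slabs of thickness $\ell$. These consist alternately of left halves and right halves of cells. The *trace* of a run is its restriction to the first $r$ layers of every slab together with the frame of $\Lambda_N$. The logarithm of the number of traces is at most

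$$m\big(N^d/\ell+2dN^{d-1}\big)\le 2mN^d/\ell=4mtM.$$

For each trace $\omega$, let $R_\omega\subseteq F^M$ be the set of data of the runs with trace $\omega$.

Suppose that $y$ and $y'$ both have trace $\omega$. Form the pattern that copies $y$ on the left halves and $y'$ on the right halves. Every window in $\Lambda_N$ lies within one slab together with the first $r$ layers of the next, so this pattern is valid. By Observation 2.1, extending it by $y$ gives a run with the fixed skeleton and trace $\omega$.

Hence each $R_\omega$ is a rectangle. Runs with different traces differ on $\Lambda_N$, which proves the last assertion. □

### 3.2 Worst-Case Loss

Let $D\ge16$ be an integer, let $\ell=4D$, and let $G$ be the additive group of $\ell\times\ell$ matrices over $\mathbb F_2$. For a signed measure $\theta$ on $G$ and $\xi\in G$, write

$$\widehat\theta(\xi)=\sum_{z\in G}\theta(z)(-1)^{\sum_{i,j}\xi_{ij}z_{ij}},\qquad \|\theta\|=\sum_{z\in G}|\theta(z)|.$$

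Let $\mu_*$ be the uniform distribution on invertible matrices. Let $\mu_k$ be obtained by choosing a uniformly random $k$-dimensional subspace $V\subseteq\mathbb F_2^\ell$ and then a uniformly random matrix that vanishes on $V$. In particular, $\mu_1$ is supported on singular matrices.

**Lemma 3.5.** *There is a decomposition $\mu_1-\mu_*=\psi+\sigma$ with*

$$\|\sigma\|\le2^{-D/2},\qquad\|\psi\|\le3,\qquad\max_\xi|\widehat\psi(\xi)|\le2^{-D^2}.$$

*Proof.* For $0\le\rho\le\ell$, define the polynomial

$$P_\rho(x)=\prod_{i=0}^{\rho-1}\frac{x-2^i}{2^\ell-2^i}.$$

Let $\xi$ have rank $\rho$. Then $\widehat{\mu_k}(\xi)$ is the probability that $V$ contains the row space of $\xi$, which is $P_\rho(2^k)$.

We claim that $\widehat{\mu_*}(\xi)=P_\rho(0)$. Since $\mu_*$ is invariant under row and column operations, we may assume that the character of $\xi$ is $(-1)^{z_{11}+\dots+z_{\rho\rho}}$. Let $S(\ell,\rho)$ be its sum over all linearly independent choices of the first $\rho$ columns.

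Sum first over column $\rho$. The result is $-2^{\rho-1}$ if all earlier columns vanish in row $\rho$, and is 0 otherwise. Therefore

$$S(\ell,\rho)=-2^{\rho-1}S(\ell-1,\rho-1)=\prod_{i<\rho}(-2^i).$$

Dividing by the number $\prod_{i<\rho}(2^\ell-2^i)$ of choices proves the claim.

Let $k$ and $j$ range over $D+1,\dots,2D$. By Lagrange interpolation at the nodes $2^k$, every polynomial $P$ of degree less than $D$ satisfies

$$P(2)-P(0)=\sum_kc_kP(2^k),\qquad c_k=\frac{\prod_{j\ne k}(1-2^{1-j})-1}{\prod_{j\ne k}(1-2^{k-j})}.$$

In absolute value, the numerator is at most $2^{1-D}$ and the denominator is at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Put $\sigma=\sum_kc_k\mu_k$ and $\psi=\mu_1-\mu_*-\sigma$. Then $\|\sigma\|\le8D2^{-D}\le2^{-D/2}$ and $\|\psi\|\le3$.

If $\rho<D$, then $\widehat\psi(\xi)=0$ by the choice of the $c_k$. If $\rho\ge D$, then

$$P_\rho(2)=0,\qquad |P_\rho(0)|=\prod_{i<\rho}\frac1{2^{\ell-i}-1}\le2^{-2D^2},\qquad 0\le P_\rho(2^k)\le2^{-(\ell-k)\rho}\le2^{-2D^2}.$$

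So $|\widehat\psi(\xi)|\le2^{1-2D^2}\le2^{-D^2}$. □

**Lemma 3.6.** *Let $M\ge1$, and let $E$ be the set of $(a,b)\in G^M\times G^M$ such that every $a_i+b_i$ is singular. In any rectangle cover of $E$ with $W\le2^{D^2M/4}$ entries, some pair has multiplicity at least $2^{DM/8}$.*

*Proof.* Let $K$ be the largest multiplicity. For $z\in G^M$, let $f(z)$ be the average multiplicity of $(a,a+z)$ over $a\in G^M$. Then $f(z)=0$ if some $z_i$ is invertible, and $1\le f(z)\le K$ otherwise. Writing $\langle f,\theta\rangle=\sum_zf(z)\theta(z)$, we obtain

$$1\le\langle f,\mu_1^{\otimes M}\rangle=\langle f,(\mu_1-\mu_*)^{\otimes M}\rangle=\langle f,(\psi+\sigma)^{\otimes M}\rangle.$$

A rectangle $A\times B$ contributes to $f$ the convolution of $1_A$ and $1_B$. By Cauchy–Schwarz and Parseval, the absolute values of the coefficients in the Fourier expansion of this convolution sum to at most 1. Thus $|\langle f,\theta\rangle|\le W\max|\widehat\theta|$ for every signed measure $\theta$ on $G^M$. Also $|\langle f,\theta\rangle|\le K\|\theta\|$.

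Expand $(\psi+\sigma)^{\otimes M}$ into $2^M$ terms. Apply the first bound to the terms with at least $M/2$ factors $\psi$, and the second bound to the others. By Lemma 3.5,

$$1\le2^M\big(W2^{-D^2M/2}+K\,3^M2^{-DM/4}\big)\le\tfrac12+K\,6^M2^{-DM/4}.$$

This gives the result for $D\ge32$.

For $16\le D<32$, use the sharper count $\|\psi\|\le 2+\|\sigma\|\le 2+2^{-8}$. The terms of the second kind have fewer than $M/2$ factors $\psi$, and there are at most $2^{M-1}$ of them. So they contribute at most $\frac12K\,3^M2^{-DM/4}$ in total, and $K\ge3^{-M}2^{DM/4}\ge2^{DM/8}$. □

We can now answer question 1.

**Theorem 3.7.** *Let $d\ge2$, and let $m$ be a positive integer. Every decompressor $T$ for $X_{\rm lin}$ with $w(T)\le m$ satisfies $\mathrm{loss}(T)\ge2^{-16}/m$. Consequently*

$$\mathrm{loss}_m(X_{\rm lin})=\Theta(1/m).$$

*Proof.* Let $D=128m$, $\ell=4D$, and $t=2\ell$. Fix an $(\ell,t)$-regular skeleton. Lemma 3.4 gives a cover with at most $2^{4mtM}=2^{D^2M/4}$ entries, where $M=N^d/(64D^2)$.

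Restrict the cover to data in which every cell has the form

$$\begin{pmatrix}I&I\\a_i&b_i\end{pmatrix}\qquad(a_i,b_i\in G).$$

This restricts the left and right halves separately, so rectangles remain rectangles. The displayed matrix has dependent rows exactly when $a_i+b_i$ is singular.

By Lemma 3.6, some pattern on $\Lambda_N$ is the output of at least $2^{DM/8}$ members of $\mathcal L_N(Y_T)$. This holds for arbitrarily large $N$, so $\mathrm{loss}(T)\ge1/(512D)=2^{-16}/m$. The upper bound follows from Lemmas 3.1 and 3.2. □

### 3.3 Excess Entropy

Theorem 3.7 does not bound the excess, because the outputs of high multiplicity may be very rare. For $X_{\rm match}$ we bound the *average* multiplicity.

Let $\tau$ be a large integer, and put

$$q=2^\tau,\qquad n=4q,\qquad t=16\tau,\qquad\delta=q^{-q},\qquad\Gamma=(\mathbb F_2^t)^n.$$

In this subsection, $o(1)$ tends to 0 as $\tau\to\infty$, uniformly in everything else. We write $U$ for the uniform probability measure on $\Gamma$ or a power of $\Gamma$. Expectations and $L^p$ norms refer to $U$ unless stated otherwise.

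For $a,b\in\Gamma$, let $Z(a,b)$ be the number of indices $i$ with $a_i*b_i=0$, and define

$$\varphi=1_{\{Z=1\}}-4\cdot1_{\{Z=0\}}.$$

For nonzero $c\in\mathbb F_2^\tau$, the bilinear form $\langle c,u*v\rangle$ has matrix $\sum_jc_j\Delta^j$, where $\Delta$ is the nilpotent shift. If $j$ is least with $c_j=1$, this matrix is $\Delta^j$ times an invertible matrix, so its rank is at least $15\tau$. This has two consequences.

First, up to a change of bases, the real matrix $\big((-1)^{\langle c,u*v\rangle}\big)_{u,v}$ is a Hadamard matrix tensored with an all-ones matrix. Its Euclidean operator norm is

$$2^{\,t-\mathrm{rank}/2}\le q^{8.5}.\tag{3.1}$$

Second, Fourier inversion shows that $u*v=0$ with probability $(1+o(1))/q$. So for large $\tau$,

$$U(Z=1)=4e^{-4}+o(1)\ge0.07.\tag{3.2}$$

A large rectangle can force one match, but it can do little to prevent others. The next lemma makes this precise.

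**Lemma 3.8.** *For large $\tau$ and all $A,B\subseteq\Gamma$,*

$$\big|\mathbb E[1_A(a)1_B(b)\varphi(a,b)]\big|\le0.05\,U(A)U(B)+4\delta.$$

*Proof.* Since $|\varphi|\le4$, we may assume that $U(A),U(B)\ge\delta$.

Call a nonempty subset of $\Gamma$ *dense outside* an index set $I$ if two conditions hold. Its members all agree on $I$. For every index set $S$ disjoint from $I$, no value of $a_S$ is taken by more than a $q^{-12|S|}$ fraction of its members.

Remove pieces from $A$ as long as the remainder has measure at least $\delta^2$. To form a piece, choose an inclusion-maximal set $I$, possibly empty, such that some value of $a_I$ is taken by at least a $q^{-12|I|}$ fraction of the remainder. The piece consists of the members of the remainder with that value. By maximality, it is dense outside $I$. Its measure is at least $\delta^2q^{-12|I|}$ and at most $q^{-16|I|}$, so $|I|\le q/2$.

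Do the same with $B$. At most a $\delta$ fraction of each set is left over. Since $e^{-3}<0.05$, it suffices to prove that

$$|\mathbb E\varphi(a,b)|\le e^{-3}+o(1)$$

when $a$ and $b$ are independent and uniform on pieces that are dense outside $I_A$ and $I_B$, respectively. We use this distribution for the rest of the proof.

Let $I=I_A\cup I_B$, and let $J$ be its complement, so that $3q\le|J|\le4q$. Put $z=(a_i*b_i)_{i\in J}$. Let $\chi$ be a nontrivial character of $(\mathbb F_2^\tau)^J$, and let $S\subseteq J$ be the set of indices on which it depends.

Let $R=A'\times B'$ be any rectangle. The vector $u\mapsto\Pr[a\in A',\,a_S=u]$ has squared Euclidean norm at most $q^{-12|S|}$, and so does the corresponding vector for $b$. By (3.1),

$$|\mathbb E[1_R\,\chi(z)]|\le q^{8.5|S|}q^{-12|S|}=q^{-3.5|S|}.$$

The sum of these bounds over all nontrivial $\chi$ is at most $(1+q^{-2.5})^n-1=o(1)$. Hence every function $\gamma$ of $z$ with $|\gamma|\le4$ satisfies

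$$\mathbb E[1_R\,\gamma(z)]=\Pr[R]\,\bar\gamma+o(1),\tag{3.3}$$

where $\bar\gamma$ is the mean of $\gamma$ over $(\mathbb F_2^\tau)^J$.

Write $Z=Z_I+Z_J$, counting matches in $I$ and in $J$ separately. Then

$$\varphi=1_{\{Z_I=1\}}1_{\{Z_J=0\}}+1_{\{Z_I=0\}}\big(1_{\{Z_J=1\}}-4\cdot1_{\{Z_J=0\}}\big).$$

At each index in $I$, at least one of $a_i$ and $b_i$ is fixed. So $Z_I$ is the sum of a count that depends only on $a$ and a count that depends only on $b$. It follows that $\{Z_I=0\}$ is a rectangle and that $\{Z_I=1\}$ is a disjoint union of two rectangles.

Put $p_0=(1-1/q)^{|J|}\le e^{-3}$. By (3.3),

$$\mathbb E\varphi=p_0\Pr[Z_I=1]+p_0\Big(\frac{|J|}{q-1}-4\Big)\Pr[Z_I=0]+o(1).$$

The expression in parentheses lies in $[-1,1]$, so $|\mathbb E\varphi|\le e^{-3}+o(1)$. □

To pass from one cell to many, we convert Lemma 3.8 into a norm inequality and apply a standard tensorization argument [2]. Put $\eta=33/(q\tau)$ and $p=1+\eta$.

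**Lemma 3.9.** *For large $\tau$, all $M\ge1$, and all real functions $f,g$ on $\Gamma^M$,*

$$\big|\mathbb E[f(a)g(b)\varphi^{\otimes M}(a,b)]\big|\le0.06^M\,\|f\|_p\|g\|_p.$$

*Proof.* First let $M=1$ and $\|f\|_p=\|g\|_p=1$. Let $H=\delta^{-1/3}$, so that $H^{-\eta}=2^{-11}$. Obtain $f_0$ and $g_0$ from $f$ and $g$ by replacing with 0 all values of magnitude greater than $H$. Then $\|f-f_0\|_1$ and $\|g-g_0\|_1$ are at most $H^{-\eta}$, so the replacement changes the expectation by at most $8\cdot2^{-11}<0.004$.

Write

$$f_0=\int_0^H\big(1_{\{f_0>x\}}-1_{\{f_0<-x\}}\big)\,dx,$$

and similarly for $g_0$. Lemma 3.8 gives

$$|\mathbb E[f_0g_0\varphi]|\le0.05\,\|f_0\|_1\|g_0\|_1+16H^2\delta\le0.05+o(1).$$

This proves the case $M=1$. Equivalently, the operator with kernel $\varphi$ has norm at most $0.06$ from $L^p$ to $L^{p'}$, where $p'\ge p$ is the conjugate exponent.

Such norms are submultiplicative under tensor products. Indeed, suppose that $K_1$ acts on the first variable and $K_2$ on the second. Minkowski's integral inequality gives

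$$\|K_1K_2f\|_{p'}\le\|K_1\|\,\Big\|\|K_2f\|_{L^p(x_1)}\Big\|_{L^{p'}(x_2)}\le\|K_1\|\,\Big\|\|K_2f\|_{L^{p'}(x_2)}\Big\|_{L^p(x_1)}\le\|K_1\|\|K_2\|\|f\|_p.$$

Induction on $M$ completes the proof. □

**Lemma 3.10.** *Let $\tau$ be large, and let $F=\{Z\ge1\}\subseteq\Gamma\times\Gamma$. For every $M\ge1$, every rectangle cover $R_1,\dots,R_W$ of $F^M$ satisfies*

$$\sum_{\omega=1}^WU(R_\omega)\ge(7/6)^M\,W^{-\eta}.$$

*Proof.* On $F^M$, the function $\varphi^{\otimes M}$ is the indicator of the event that each of the $M$ cells has exactly one match. The rectangles lie in $F^M$ and cover this event. By (3.2), Lemma 3.9, and Hölder's inequality,

$$0.07^M\le\sum_\omega\mathbb E[1_{R_\omega}\varphi^{\otimes M}]\le0.06^M\sum_\omega U(R_\omega)^{1/p}\le0.06^M\,W^{1-1/p}\Big(\sum_\omega U(R_\omega)\Big)^{1/p}.$$

Divide by $0.06^M$, raise to the power $p$, and use $p\ge1$. □

Our second main theorem answers question 2.

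**Theorem 3.11.** *For every $d\ge2$,*

$$\mathrm{exc}_m(X_{\rm match})=\Theta\Big(\frac1{m\log m}\Big).$$

*Proof.* For the upper bound, take the largest $s$ with $w(T_s)\le m$ in Lemma 3.3, restricting to $2^s\le m$. Then $2^s=\Omega(m)$, and Observation 2.2 gives $\mathrm{exc}(T_s)=O(1/(m\log m))$.

For the lower bound, let $m$ be large, and let $T$ be any decompressor for $X_{\rm match}$ with $w(T)\le m$. Choose $q=2^\tau$ with $2^{15}m\le q<2^{16}m$. Take the $(n,t)$-regular skeleton whose cells have types $1^n2^\tau3^{n-\tau}$. Since $n\le2^t$, the data allowed in one cell form exactly the set $F$ of Lemma 3.10.

Apply Lemma 3.4. Here $M=N^d/(128q\tau)$, and the number $W$ of rectangles satisfies

$$\eta\log W\le\frac{33}{q\tau}\cdot64m\tau M\le0.065\,M.$$

Since $\log(7/6)>0.22$, Lemma 3.10 gives $\sum_\omega U(R_\omega)\ge2^{M/7}$.

There are $2^{N^d}$ assignments of data to $\Lambda_N$. Summing their multiplicities gives

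$$|\mathcal L_N(Y_T)|\ge\sum_\omega|R_\omega|\ge2^{N^d+M/7}.$$

This holds for arbitrarily large $N$. Because $h(X_{\rm match})=1$, we conclude that

$$\mathrm{exc}(T)\ge\frac1{896\,q\tau}=\Omega\Big(\frac1{m\log m}\Big).$$

□

We close by stating the consequences for covers of finite type and for the number of states.

**Corollary 3.12.** *Let $d\ge2$.*

1. *Every shift of finite type that factors onto $X_{\rm match}$ has entropy greater than $h(X_{\rm match})$. In particular, $X_{\rm match}$ has no information lossless decompressor.*
2. *As $\epsilon\to0$, the least number of states of a range-1 decompressor for $X_{\rm match}$ with excess at most $\epsilon$ is $2^{\Theta(1/(\epsilon\log(1/\epsilon)))}$.*

*Proof.* Every decompressor has finite bandwidth, so part 1 follows from Theorem 3.11 and Observation 2.2. At range 1 the bandwidth is $\log|Q|$. The lower bound in part 2 therefore follows from Theorem 3.11. The upper bound follows from Lemma 3.3, taking the least $s$ with $(s+1)2^s\ge1/\epsilon$. □
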